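# The Orders of Convergence of the Mizuno–Todd–Ye Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Güler, Tapia and Zhang, and independently Mehrotra, proved that the duality gap of the Mizuno–Todd–Ye predictor-corrector algorithm converges at least quadratically on every linear program with a strictly feasible pair. We determine which orders of convergence actually occur. A nonterminating run has order $p$ if $\log\mu_{k+1}/\log\mu_k\to p$, where $\mu_k$ is the normalized gap. For the large-step algorithm in exact arithmetic, as the program and the starting point vary, the orders that occur are exactly the real algebraic numbers $p\ge2$. On nondegenerate programs they are exactly $2$ and the real algebraic numbers $p\ge3$. Only finitely many orders occur in each dimension, and infinite order never occurs. The examples of order greater than two have rational data, a straight central path, and specially chosen real starting points.

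## 1. Introduction

We work with the linear program and its dual

$$\text{(LP)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(LD)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$. A feasible pair $(x,s)$ has normalized duality gap $\mu=x^Ts/n$. A positive sequence $\mu_k\to0$ has **order** $p\in[1,\infty]$ if

$$\lim_{k\to\infty}\frac{\log\mu_{k+1}}{\log\mu_k}=p .$$

The usual Q-order is the lower limit of this quotient (see Potra [9]), so such a sequence has Q-order $p$. We refer to two assumptions by their labels in Ye, Güler, Tapia and Zhang [13]:

- **A0.** There is a feasible pair with $x>0$ and $s>0$.
- **A2.** The program is nondegenerate: it has an optimal basis with positive basic variables and positive nonbasic reduced costs.

Assumption A0 is in force throughout. The closest earlier results concern the $O(\sqrt nL)$-iteration algorithm of Mizuno, Todd and Ye [8] and its relatives:

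- The gap satisfies $\mu_{k+1}=O(\mu_k^2)$ without A2 (Ye et al. [13], Mehrotra [7]). This extends to monotone linear complementarity problems with a strictly complementary solution (Ye and Anstreicher [12]).
- The iterates converge to the analytic center of the optimal set (Gonzaga and Tapia [6]).
- Higher orders can be guaranteed by different algorithms that solve more linear systems per iteration (Wright and Zhang [11]; Stoer, Wechs and Mizuno [10]).

The authors of [13] close by calling the quadratic rate optimal for both degenerate and nondegenerate problems. Their theorem bounds the order from below only. It leaves open how much faster a run of the same algorithm can be, and whether degeneracy affects the answer.

We find the set of possible orders. It consists of the real algebraic numbers in $[2,\infty)$. Under A2, precisely the numbers strictly between $2$ and $3$ are lost. Thus the unmodified algorithm has runs of order $100$ and of order $\sqrt{10}$. It has runs of order $5/2$, but only on degenerate programs, and it has no run of order $\pi$. We know of no earlier classification of this kind for an interior-point method. The question differs from that of maximal-order theorems such as Colbrook's [4], which bound the order that a method can guarantee on all inputs.

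Several of our tools are classical. The proof that orders are algebraic uses the observation behind Bergman's logarithmic limit sets [2]: where a polynomial vanishes, two of its terms have comparable size. A related arithmetic restriction on attraction rates in complex dynamics is due to Favre and Jonsson [5]. Allamigeon et al. [1] analyzed central paths on a logarithmic scale for another purpose. Our passage from approximate to exact runs is a form of the Lyapunov–Perron method. The main work is to construct linear programs on which the iterates store earlier values of the gap and enforce a prescribed monomial relation among them.

Section 2 recalls the algorithm and writes out its equations on a family of self-dual programs. Section 3 gives the construction. The classification is proved in Section 4, and Section 5 discusses its scope.

## 2. The Predictor-Corrector Algorithm

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the componentwise product. Powers and quotients of vectors are also componentwise. Let $\mathcal N(\beta)$ be the set of positive feasible pairs with $\|x\circ s/\mu-e\|\le\beta$, and fix $0<\beta\le1/4$. The search directions solve

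$$s\circ d_x+x\circ d_s=\gamma\mu e-x\circ s,\qquad Ad_x=0,\qquad A^Td_y+d_s=0. \tag{1}$$

An iteration starts in $\mathcal N(\beta)$. The predictor uses $\gamma=0$ and follows the direction until it reaches the boundary of $\mathcal N(2\beta)$ or an optimal pair. The corrector then takes a full step with $\gamma=1$. A **run** is an infinite sequence of iterations, so a run never reaches an optimal pair.

**Lemma 2.1** ([8], [13]). *The corrector maps $\mathcal N(2\beta)$ into $\mathcal N(\beta)$ and preserves $\mu$. Every run satisfies $\mu_k\to0$ and $\mu_{k+1}=O(\mu_k^2)$.*

Put $\delta=d_x\circ d_s/\mu$ for the predictor direction. By (1), a step of length $\theta<1$ gives $\mu(\theta)=(1-\theta)\mu$ and

$$\frac{x(\theta)\circ s(\theta)}{\mu(\theta)}-e=\frac{x\circ s}{\mu}-e+\frac{\theta^2}{1-\theta}\,\delta. \tag{2}$$

The norm of (2) is convex in the increasing parameter $\theta^2/(1-\theta)$ and is initially at most $\beta$. Hence the algorithm terminates if $\delta=0$. Otherwise its step is the unique $\theta\in(0,1)$ at which this norm equals $2\beta$.

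Our examples have the following form. Let $\Phi\subset\mathbb R^m$ be a subspace orthogonal to $e$, and let $K$ be skew-symmetric with $Ke=0$ and $K\Phi=\{0\}$. There is an orthogonal decomposition

$$\mathbb R^m=\mathbb Re\oplus\Phi\oplus\mathcal S\oplus\mathcal G,\qquad \mathcal S=\operatorname{range}K.$$

Subscripts $\Phi,\mathcal S,\mathcal G$ denote the corresponding projections. Define a program with $2m$ variables by

$$\mathrm{LP}(K,\Phi):\qquad \min\ e^Tz\quad\text{s.t.}\quad z\perp\Phi,\quad \xi-Kz\in\Phi,\quad x=(e+\xi,\,z)\ge0.$$

The solutions $(\xi,z)$ of the two linear conditions form an $m$-dimensional space. Any two of them satisfy $\xi_1^Tz_2+z_1^T\xi_2=0$. The dual slacks are therefore the vectors $(z,e+\xi)$ subject to the same conditions.

Given $\mu>0$, $w\in\mathcal S\oplus\mathcal G$ and $\phi\in\Phi$, let $[\mu,w,\phi]$ denote the pair

$$x=(e+\xi,z),\quad s=(z,e+\xi),\qquad z=\mu(e+w),\quad \xi=\phi+\mu Kw.$$

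It satisfies the equality constraints and has normalized gap $\mu$. The central path is the ray $[\mu,0,0]$, so A0 holds. If $\Phi=\{0\}$, then A2 holds as well.

In what follows, a prime denotes time $k+1$, a superscript minus denotes time $k-1$, and a hat denotes the point before the corrector. Put $\alpha=\sqrt2\,\beta$.

**Lemma 2.2.** *Suppose that for every $k\ge0$ we are given $\mu>\mu'>0$, $\hat w\in\mathcal S\oplus\mathcal G$, $w\in\mathbb R^m$ and $\hat\phi,\phi\in\Phi$. Define*

$$\hat\xi=\hat\phi+\mu K\hat w,\qquad \xi=\phi+\mu Kw,\qquad r=\hat w\circ\hat\xi,\qquad \Delta=\hat w'-w,$$

$$\theta=1-\frac{\mu'}{\mu},\qquad \sigma=\frac{\mu'}{\theta\mu^2},\qquad F=\frac{(\xi-w)\circ\Delta}{e+w}.$$

*Assume that $e+\hat\xi>0$, $e+w>0$, and*

$$
\begin{aligned}
w-r&=-(e+\hat w)\circ\xi-\hat\xi\circ w, &&(3.1)\\
w_\Phi&=0, &&(3.2)\\
\phi&=\hat\phi'+(\mu'/\mu)F_\Phi, &&(3.3)\\
\sigma\hat w'_{\mathcal S}&=Kw+\sigma\big((w-F)_{\mathcal S}-\mu K\Delta\big), &&(3.4)\\
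\hat w'_{\mathcal G}&=(w-F)_{\mathcal G}, &&(3.5)\\
\|\hat w+\hat\xi+r\|&=\alpha. &&(3.6)
\end{aligned}
$$

*Then the pairs $[\mu,w,\phi]$ form a run on $\mathrm{LP}(K,\Phi)$.*

**Proof.** By (3.6) and $e+\hat\xi>0$, the pair $[\mu,\hat w,\hat\phi]$ is positive and lies on the boundary of $\mathcal N(2\beta)$. Summing the entries of (3.1), and using (3.2) and skew-symmetry, gives $e^Tw=0$. Thus $[\mu,w,\phi]$ is defined. Equation (3.1) is the corrector equation (1) divided by $\mu$, so this pair is the corrected point and lies in $\mathcal N(\beta)$.

The predictor equation from this point to $[\mu',\hat w',\hat\phi']$, with step $\theta$, is

$$\mu'(e+\xi)\circ\Delta+\mu(e+w)\circ(\hat\xi'-\xi)=0. \tag{4}$$

After division by $\mu'(e+w)$, its left side becomes

$$\Delta+F+\mu K\Delta+(\mu/\mu')(\hat\phi'-\phi)-Kw/\sigma.$$

By (3.2)–(3.5), this vector is a multiple of $e$. So the left side of (4) is a multiple of $e+w$. Its entries sum to $\mu\mu'(\hat w'^TKw+w^TK\hat w')=0$, and hence it vanishes. By the remark after (2), $\theta$ is the step that the algorithm chooses. ∎

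## 3. Technical Results

We need three lemmas. The first prescribes the componentwise products of certain vectors. The second solves infinite systems whose dominant terms are monomials. The third encodes an algebraic number in such a system.

**Lemma 3.1.** *Let $C$ be a rational cubic form in finitely many variables, which include $u_0,h_1,v_0$. Suppose that $u_0h_1v_0$ is not a monomial of $C$. There are $\kappa>0$ and orthonormal rational vectors orthogonal to $e$, one for each variable and denoted by its capital letter, with the following properties.*

1. *The cubes of the entries of any linear combination of these vectors sum to $6\kappa$ times the value of $C$ at its coefficients.*
2. *Two or three distinct vectors have zero componentwise product, unless their variables all occur in one monomial of $C$ or all belong to $\{u_0,h_1,v_0\}$.*
3. *We have $e^T(U_0\circ H_1\circ V_0^2)>0$ and $e^T(U_0^2\circ H_1\circ V_0^2)=0$.*

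**Proof.** We list the entries of the general linear combination. Let

$$\chi_1=(1,1,-1,-1),\qquad \chi_2=(1,-1,1,-1),\qquad \chi_3=\chi_1\circ\chi_2,$$

and let $\varepsilon>0$ be a small rational number. For each term $c\,y_1y_2y_3$ of $C$, with repeated variables allowed, take the four entries

$$\varepsilon(c\,y_1\chi_1+y_2\chi_2+y_3\chi_3).$$

Their cubes sum to $24\varepsilon^3c\,y_1y_2y_3$. Append the eight entries

$$\varepsilon\big((u_0+h_1)\chi_1+v_0\chi_2\big),\qquad \varepsilon(u_0-h_1)\chi_1,$$

whose cubes sum to zero.

The entries listed so far sum to zero. Their squares sum to a diagonal quadratic form with rational coefficients less than one. For each variable $y$, append four pairs $(ay,-ay)$ with rational numbers $a$ that raise its coefficient to one. These exist by the four-square theorem.

Properties 1 and 2 now hold with $\kappa=4\varepsilon^3$. Only the first four of the eight special entries contribute to the sums in property 3, which equal $4\varepsilon^4$ and $0$. ∎

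We call these vectors **modes**. Polarizing property 1 gives a rule that we use repeatedly.

> **Product rule.** Let $a,b$ be combinations of modes and let $Y$ be the mode of the variable $y$. Then $Y^T(a\circ b)$ is obtained from $\kappa\,\partial C/\partial y$ by replacing each product $y_1y_2$ with $(Y_1^Ta)(Y_2^Tb)+(Y_2^Ta)(Y_1^Tb)$.

Next fix $p>2$ and $1<\rho<2$. For a large parameter $T$, put $t=t_k=\exp(-Tp^k)$. At each time $k\ge-2$ we have the same finite list of unknowns, of two kinds.

- A **leading unknown** $X$ with exponent $x$ is a positive number with $|\log X_k-x\log t_k|\le\sqrt T\rho^k$.
- A **remainder** $Y$ with exponent $b$ is a finite-dimensional vector with $\|Y_k\|\le t_k^b$. It is zero for $k<0$.

The product of these ranges is the **box**. We write $\tilde O(t^a)$ for a continuous function of finitely many unknowns that is bounded by $t_k^{a-o(1)}$ as $T\to\infty$, uniformly in $k$ and on the box. Thus $X^{\pm1}=\tilde O(t^{\pm x})$, and advancing time by one step multiplies exponents by $p$.

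At each time $k\ge0$ we impose two kinds of equations.

- Each remainder with exponent $b$ has an equation $Y=\tilde O(t^{\bar b})$ with $\bar b>b$.
- There are as many **balance equations** as leading unknowns. Throughout the box, each side of such an equation lies within fixed positive factors of a Laurent monomial in the leading unknowns at times $k-1,k,k+1$. The form of these two monomials does not depend on $k$. We denote the equation by $m_1\asymp m_2$.

Substituting $\log X_k=x_Xz^k$ into the quantities $\log(m_1/m_2)$ gives $z^kP(z)x$, where $P(z)$ is a square matrix of Laurent polynomials.

**Lemma 3.2.** *Suppose that the exponents of the leading unknowns satisfy $P(p)x=0$, and that $P(z)$ is nonsingular for $|z|=\rho$. For all large $T$, the equations have a solution in the box.*

**Proof.** Put $y_k=\log X_k-x\log t_k$, and let $\mathsf S$ be the forward shift. A balance equation $A=B$ is equivalent to

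$$\log(m_1/m_2)=\log(m_1/A)-\log(m_2/B).$$

Since $P(p)x=0$, these equations read $P(\mathsf S)y=g$, with $g$ uniformly bounded on the box. Set $g_k=0$ for $k<0$.

Expand $P(z)^{-1}=\sum_jR_jz^j$ on $|z|=\rho$, so that $\sum_j\|R_j\|\rho^j<\infty$. Define a map on the box by replacing $y_k$ with $\sum_jR_jg_{k+j}$, and each remainder at time $k\ge0$ with the right side of its equation.

Since $\|g_i\|=O(\rho^i)$ for all integers $i$, the new $y_k$ is $O(\rho^k)$, uniformly in $T$. For large $T$, the map therefore sends the box into itself. It is continuous in the product topology by dominated convergence. In the coordinates $y$ and $Y$, the box is compact and convex. The Schauder–Tychonoff theorem gives a fixed point, which solves the equations. ∎

**Lemma 3.3.** *Let $p>2$ be algebraic. There are an even integer $M\ge2$, nonnegative integers $n_0,\dots,n_{M+1}$ with $n_{M+1}=n_0$, and a nonzero polynomial $f$ such that the system*

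$$\omega z^{n_i}+x_{i-1}=\omega z^{n_{i+1}}+x_{i+1}\quad(0\le i\le M),\qquad x_{-1}=x_0,\quad x_{M+1}=x_M \tag{5}$$

*has the following properties.*

1. *Every solution has $x_M=x_0$ and $\omega f(z)=0$. If $\omega=0$, all the $x_i$ are equal.*
2. *For $z=p$ and $\omega=1$, there is a solution $x^*\ge0$ with $x_0^*=0$.*

**Proof.** Choose a nonzero integer polynomial $f$ that vanishes at $p$ and at $1$. Write

$$f(z)=\sum_{l=1}^{M/2}\big(z^{n_{2l-1}}-z^{n_{2l}}\big),$$

with the summands in decreasing order of their values at $p$. All partial sums at $p$ are then nonnegative.

System (5) says that $\omega z^{n_i}+x_{i-1}+x_i$ is the same for all $0\le i\le M+1$. This gives $x_M=x_0$ and the assertion for $\omega=0$. Summing the equations with odd $i$ gives $\omega f(z)=0$.

For part 2, let $x^*_{2l}$ be the $l$th partial sum at $p$. Put $x^*_{2l-1}=p^{n_0}-p^{n_{2l-1}}-x^*_{2l-2}$, with $n_0$ large. ∎

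**Theorem 3.1.** *Let $p>2$ be algebraic, with $p\ne3$. Some $\mathrm{LP}(K,\Phi)$ with rational data has a run of order $p$. If $p>3$, one can take $\Phi=\{0\}$.*

The idea is as follows. The centrality error $\hat w$ stays close to $\alpha U_0$. Its small components $u_1,\dots,u_J$ act as a shift register: each iteration moves $u_{j-1}$ to $u_j$ and writes a monomial in recent gaps into $u_1$. The vector $\hat\xi$ supplies an approximate null vector of a tridiagonal matrix whose entries are the oldest contents of the register. Near-singularity of that matrix imposes a linear recurrence on the logarithms of the gaps. A long register makes those entries much larger than the error terms.

**Proof.** *Step 1: constants and balance equations.* Put $q=p-2$ and

$$(\iota,\tau)=\begin{cases}(1,\ p-3)&\text{if }3<p\le10/3,\\(0,\ q/p)&\text{otherwise,}\end{cases}\qquad \lambda=\tfrac12\min\{|p-3|,\tfrac13\}.$$

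Then $\tau\le q/p$, with strict inequality if $\iota=1$. Fix $\nu$ with $q/p<\nu<\min\{q,1\}$.

Take the data of Lemma 3.3. Choose $J>\max_i n_i$ such that $d=J+2$ is a power of four and $\omega=\tau p^{-J}$ satisfies

$$\omega(p^{n_i}+x^*_{i-1})<\min\{\tau,\lambda\}\qquad(0\le i\le M+1). \tag{6}$$

In particular, $\omega<\min\{\tau,\lambda\}$. Put $\eta=\tau p^{-2J-3}$.

The leading unknowns are as follows.

| Unknown | Exponent |
|---|---|
| $\mu$ | $1$ |
| $u_j$, $1\le j\le J$ | $\tau p^{-j}$ |
| $v_i$, $0\le i\le M$ | $q+\omega x_i^*$ |

On the box, $\theta=1-o(1)$. Hence $\sigma=(1+o(1))\mu'/\mu^2$ and $\sigma^{\pm1}=\tilde O(t^{\pm q})$.

Write $\bar u_i=u_{J-n_i}$, $v_{-1}=v_0$ and $v_{M+1}=v_M$. We will rewrite (3.1)–(3.6) as remainder equations together with the balance equations

$$
\begin{aligned}
\mu'/\mu^2&\asymp v_0, &&(7.1)\\
(\mu'/\mu^2)\,u_j'&\asymp v_0u_{j-1}\qquad(2\le j\le J), &&(7.2)\\
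(\mu'/\mu^2)\,u_1'&\asymp\begin{cases}v_0v_0^-&\text{if }\iota=0,\\ v_0v_M/\mu&\text{if }\iota=1,\end{cases} &&(7.3)\\
\bar u_iv_{i-1}&\asymp\bar u_{i+1}v_{i+1}\qquad(0\le i\le M). &&(7.4)
\end{aligned}
$$

Substitution, using Lemma 3.3, shows that the listed exponents satisfy $P(p)x=0$.

To see that $\det P\not\equiv0$, suppose that $P(z)x=0$, with $z\notin\{0,2,3\}$ and $f(z)\ne0$. Equations (7.1) and (7.2) give $x_{v_0}=(z-2)x_\mu$ and $x_{u_{j-1}}=zx_{u_j}$. Then (7.4) is system (5), with $x_{u_J}$ in place of $\omega$. Thus all $x_{u_j}$ vanish and all $x_{v_i}$ are equal. Finally, (7.3) gives either $(z-2)x_\mu=0$ or $(z-3)x_\mu=0$. So $x=0$, and we can choose $\rho$ as Lemma 3.2 requires.

Equations (7.4) will come from the cubic form

$$Q=\tfrac12\bar u_0(v_0^2-v_M^2)+\sum_{i=1}^M(-1)^i\bar u_iv_{i-1}v_i,$$

for which $\partial Q/\partial v_i=(-1)^i(\bar u_iv_{i-1}-\bar u_{i+1}v_{i+1})$. By (6), any equation

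$$\partial Q/\partial v_i=\tilde O\big(t^{q+\min\{\tau,\lambda\}}\big) \tag{8}$$

is a balance equation of the form (7.4).

*Step 2: equations common to both cases.* The modes will be given by Lemma 3.1, on a set of coordinates that we call the **main block**. The space $\mathcal G$ will consist of the vectors supported there that are orthogonal to $e$ and to all modes. We will have $u_j=U_j^T\hat w$ and $v_i=V_i^T\hat\xi$. Put

$$W=\alpha(e+\alpha U_0)\circ U_0\circ V_0.$$

Both cases use the following remainders.

| Remainder | Exponent |
|---|---|
| $u_0-\alpha$ | $\eta$ |
| $w-r$ | $q+\nu$ |
| $\phi$ | $2q$ |
| $\hat w_{\mathcal G}-v_0^-W_{\mathcal G}$ | $(q+\eta/2)/p$ |

In particular, $\hat w_{\mathcal G}=\tilde O(t^{q/p})$. The other remainders will be chosen so that, throughout the box,

$$
\begin{gathered}
\hat w=u_0U_0+\tilde O(t^{p\eta}),\qquad \hat\xi=\tilde O(t^{\min\{q,1\}}),\qquad r,\hat\phi=\tilde O(t^q),\\
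\hat\xi=\sum_iv_iV_i+\tilde O(t^{q+\eta})\quad\text{on the main block}.
\end{gathered}\tag{9}
$$

Also, $U_0\circ V_i=0$ will hold for $i\ge1$, by Lemma 3.1(2).

Given these facts, we have $w=\tilde O(t^q)$, $\xi=\tilde O(t^{q+\min\{q,1\}})$, and

$$F=-r\circ\hat w'+\tilde O(t^{q+\nu}).$$

The positivity conditions of Lemma 2.2 therefore hold for large $T$. Equations (3.1), (3.3) and (3.6) become the remainder equations

$$w-r=\tilde O(t^{q+\min\{q,1\}}),\qquad \phi=\tilde O(t^{pq})+\tilde O(t^{2q+1}),$$

$$u_0-\alpha=\alpha\left(\frac{u_0}{\|\hat w+\hat\xi+r\|}-1\right)=\tilde O(t^{p\eta}).$$

On the main block, $r=\alpha v_0\,U_0\circ V_0+\tilde O(t^{q+\eta})$. Hence (3.5) reads

$$\hat w'_{\mathcal G}-v_0W_{\mathcal G}=\tilde O(t^{q+\eta}).$$

Shifted back one step, this is the equation for the fourth remainder. Imposing a shifted equation at time zero only adds a harmless initial condition.

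It remains to treat (3.2) and (3.4), which read

$$r_\Phi=\tilde O(t^{q+\nu}),\qquad \sigma\hat w'_{\mathcal S}=Kr+\tilde O(t^{q+\nu}). \tag{10}$$

Each $\tilde O$ term stands for a definite function of the unknowns, and all our rearrangements of these equations are reversible. Note that $\hat w_{\mathcal G}$ contributes $\tilde O(t^{q+q/p})$ to $r$.

*Step 3: the case $2<p<3$.* Apply Lemma 3.1 to the variables $u_0,\dots,u_J$, $h_0,\dots,h_J$, $v_0,\dots,v_M$ and the form

$$C=Q+v_0u_0h_0+v_0\sum_{j=2}^Ju_{j-1}h_j.$$

All coordinates belong to the main block. Let $\Phi$ be the span of the $V_i$. Define $KH_j=U_j$ and $KU_j=-H_j$, and let $K$ vanish on the orthogonal complement of these vectors. Write

$$\hat w_{\mathcal S}=\sum_j(u_jU_j+h_jH_j),\qquad \hat\phi=\sum_iv_iV_i.$$

Make $h_j$ a remainder with exponent $b_j=\tau p^{2j-2J-2}$. Since $\hat\xi=\hat\phi+\tilde O(t)$ and $q+\lambda<1$, conditions (9) hold.

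We apply the product rule, noting that $\hat w$ has no $V_i$-components. The first equation in (10) becomes (8). The $U_j$-components of the second are

$$\sigma u_0'=\kappa v_0u_0+\tilde O(t^{q+\tau}),\qquad \sigma u_j'=\kappa v_0u_{j-1}+\tilde O(t^{q+\tau})\quad(j\ge2),$$

$$\sigma u_1'=H_1^T(\hat w_{\mathcal G}\circ\hat\xi)+\tilde O(t^{q+\nu}). \tag{11}$$

The first line gives (7.1) and (7.2). We return to (11) in Step 5.

With $h_{J+1}=0$, the $H_j$-components are

$$\sigma h_0'=-\kappa v_0h_0+\tilde O(t^{q+\tau}),\qquad \sigma h_j'=-\kappa v_0h_{j+1}+\tilde O(t^{q+\tau})\quad(j\ge1).$$

Solve the first for $h_0$. Solve the others for $h_j'$ and shift them back one step. This gives the remainder equations $h_j=\tilde O(t^{pb_j})$ for $0\le j\le J$.

*Step 4: the case $p>3$.* Put $\tau_1=\min\{\nu,\ p(p-3),\ p-3+\lambda\}$. We have

$$2\lambda\le\min\{p-3,\tau\},\qquad \tau<\tau_1. \tag{12}$$

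For $p\le10/3$ this is immediate. For $p>10/3$, use $\lambda=1/6$ and $p(p-3)>1$, and note that $p-3+1/6-q/p$ is increasing and is positive at $10/3$.

Adjoin an **auxiliary block** of $d=J+2$ coordinates. On this block, a Sylvester–Hadamard matrix gives a rational orthonormal basis $E_*,E_0,\dots,E_J$ with entries $\pm d^{-1/2}$, in which $E_*$ is constant and positive.

For the main block, apply Lemma 3.1 to $u_0,\dots,u_J$, $h_1,\dots,h_J$, $v_0,\dots,v_M$ and

$$C=Q+v_0\sum_{j=2}^Ju_{j-1}h_j+\iota\,h_1v_0v_{M-1}-\frac12\sum_{j=1}^Jh_j\,E_j^T\Big(v_0E_*+\sum_{l=0}^Ju_lE_l\Big)^2 .$$

Let $\mathcal V$ be the span of the modes and the auxiliary coordinates. Arrange its basis in the ordered pairs

$$(U_j,E_j),\qquad (V_0,E_*),\qquad (V_{2l-1},V_{2l}),\qquad (H_{2l-1},H_{2l}).$$

For each pair $(Y,Z)$, put $K_0Y=Z$ and $K_0Z=-Y$. Let $K_0$ vanish on $\mathcal V^\perp$. Define

$$K=\Pi K_0\Pi,\qquad \Pi=I-ee^T/m,\qquad \Phi=\{0\}.$$

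Since $e\notin\mathcal V$, we have $\mathcal S=\Pi\mathcal V$, and the inner products with the basis of $\mathcal V$ are coordinates on $\mathcal S$. Moreover,

$$\hat\xi=\mu K_0\hat w+\zeta e,\qquad \zeta=-\mu\sqrt d\,(V_0^T\hat w)/m.$$

Given $\mu$, we may therefore use as coordinates of $\hat w_{\mathcal S}$ the numbers $u_j$, $v_i$, $\zeta$, and

$$g_j=U_j^T\hat\xi,\qquad h_j=H_j^T\hat\xi.$$

Make the $g_j$ remainders with exponent $q+\omega/2$. Make $\zeta$ and the $h_j$ remainders with exponent $q+\lambda$.

Define three vectors in $\mathbb R^d$ by

$$a=(V_0^T\hat w)E_*+\sum_{j=0}^Ju_jE_j,\qquad g=v_0E_*+\sum_{j=0}^Jg_jE_j,\qquad h=\sum_{j=1}^Jh_jE_j.$$

On the auxiliary block,

$$\hat w=-g/\mu,\qquad \hat\xi=\mu a+\zeta e,\qquad r=-a\circ g+\tilde O(t^{q+\tau_1}).$$

On the main block, $\hat w_{\mathcal S}$ is a combination of modes plus a constant vector. That constant and all coefficients other than the $u_j$ are $\tilde O(t^{p-3})$. The coefficients of $V_0$ and of the $H_j$ are even $\tilde O(t^{p-3+\lambda})$. These formulas verify (9) and give $a=u_0E_0+\tilde O(t^\omega)$.

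The first equation in (10) is now empty. Take inner products of the second with the basis of $\mathcal V$, using $e^Tr=0$. The vectors $V_0,U_0,\dots,U_J$ give

$$\sigma a'=a\circ g+\tilde O(t^{q+\tau_1}). \tag{13}$$

Every other basis vector has inner product $\tilde O(t^{p(p-3)})$ with $\hat w'$. Its inner product with $Kr$ is $\pm Y^Tr$, where $Y$ is its partner, except that $E_*^TKr=(1-d/m)V_0^Tr$. The remaining equations are thus

$$Y^Tr=\tilde O(t^{q+\tau_1})\qquad\text{for every mode }Y. \tag{14}$$

The entries of $a$ are bounded away from zero, so (13) can be written as

$$g=\sigma(u_0'/u_0)\,e+\tilde O(t^{q+\omega}).$$

Its $E_*$-component is (7.1). Its other components are the remainder equations $g_j=\tilde O(t^{q+\omega})$.

We evaluate (14) by the product rule, adding the contributions of the constant vectors and of $\hat w_{\mathcal G}$.

For $Y=V_i$, we obtain $\kappa\,\partial Q/\partial v_i+\tilde O(t^{q+\lambda})$. Indeed, every other term contains $\zeta$, an $h_j$, or a part of $\hat w$ other than $\sum u_jU_j$. This gives (8).

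For $Y=U_j$, the terms containing such a part of $\hat w$ are $\tilde O(t^{q+2\lambda})$ by (12). We obtain

$$E_j^T\big(a\circ(\zeta e-\kappa h)\big)=\tilde O(t^{q+2\lambda})\qquad(0\le j\le J). \tag{15}$$

The left side is a square linear system in $\zeta,h_1,\dots,h_J$. It is nonsingular when $a=E_0$. To see this, suppose that $E_0\circ(\zeta e-\kappa h)$ is constant. Then $\zeta e-\kappa h$ is both parallel and orthogonal to $E_0$, so it is zero. The inverse is therefore bounded on the box, and (15) gives the remainder equations $\zeta,h_j=\tilde O(t^{q+2\lambda})$.

For $Y=H_j$ with $j\ge2$, we obtain

$$H_j^Tr=\kappa\big(v_0u_{j-1}-E_j^T(a\circ g)\big)+H_j^T(\hat w_{\mathcal G}\circ\hat\xi)+\tilde O(t^{q+p-3+\lambda}).$$

For $j=1$, the same formula holds with $\iota v_0v_M/\mu$ in place of $v_0u_{j-1}$, because $V_{M-1}^T\hat w=v_M/\mu$. The error consists of $V_0^T\hat w$ times $g_{j-1}$ or $v_{M-1}$, the constant part of $\hat w$ times $h_j$, and $\zeta H_j^T\hat w$.

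Eliminate $a\circ g$ by (13). For $j\ge2$, equation (14) becomes $\sigma u_j'=v_0u_{j-1}+\tilde O(t^{q+\tau})$, which is (7.2). For $j=1$, it becomes

$$\sigma u_1'=\iota\,v_0v_M/\mu+\kappa^{-1}H_1^T(\hat w_{\mathcal G}\circ\hat\xi)+\tilde O(t^{q+\tau_1}). \tag{16}$$

*Step 5: the input to the register.* We must show that (11) and (16) have the form (7.3). If $\iota=1$, the first term on the right of (16) has exponent $q+\tau$. The other terms have larger exponents, as required.

Let $\iota=0$. Then $H_1\circ V_i=0$ for $i\ge1$. By (9) and the bound on the fourth remainder,

$$H_1^T(\hat w_{\mathcal G}\circ\hat\xi)=v_0v_0^-\,W^T(H_1\circ V_0)_{\mathcal G}+\tilde O\big(t^{q+(q+\eta/2)/p}\big).$$

In both cases $\partial^2C/\partial h_1\partial v_0$ is a multiple of $u_1$, possibly zero. Hence $(H_1\circ V_0)_{\mathcal G}$ differs from $H_1\circ V_0$ by a multiple of $U_1$. Lemma 3.1(2) gives $W^TU_1=0$. By Lemma 3.1(3), the coefficient of $v_0v_0^-$ is therefore

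$$W^T(H_1\circ V_0)=\alpha\,e^T(U_0\circ H_1\circ V_0^2)>0.$$

The product $v_0v_0^-$ has exponent $q+q/p=q+\tau$, and every error term has a larger exponent. This gives (7.3).

We have now written (3.1)–(3.6) as the balance equations (7.1)–(7.4) and one equation for each remainder. Lemma 3.2 supplies a solution, and Lemma 2.2 shows that it is a run. Since $\log\mu_k=-Tp^k+O(\rho^k)$ and $\rho<p$, this run has order $p$. All the data used to define $K$ and $\Phi$ are rational. ∎

## 4. The Possible Orders with and without Assumption A2

Two further lemmas show that the construction misses only the orders $2$ and $3$.

**Lemma 4.1.** *For each $n$, the orders of runs on programs with $n$ variables lie in a finite set of algebraic numbers. Moreover, for every such run, $\liminf_k\log\mu_{k+1}/\log\mu_k$ is bounded by a constant depending only on $n$.*

**Proof.** The algorithm depends on $A$ only through its null space, so we may take $A$ to be $n\times n$. The subsequent iterates are determined by $(A,x,s,\beta)$, which consists of $\ell=n^2+2n+1$ real parameters.

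By (1), (2) and the Tarski–Seidenberg theorem, $(\mu_0,\dots,\mu_\ell)$ is a semialgebraic function of these parameters, on the semialgebraic set where the algorithm has not yet terminated. Its image has dimension at most $\ell$, and so lies in the zero set of a nonzero polynomial $R$ [3, Sections 2.2 and 2.8]. Every tail of a run is a run. Consequently

$$R(\mu_k,\dots,\mu_{k+\ell})=0\qquad\text{for all }k.$$

In a vanishing sum of $N$ nonzero terms, the two largest absolute values differ by a factor of at most $N$. Therefore, for each $k$,

$$\sum_{i=0}^{\ell}c_i\log\mu_{k+i}=O(1), \tag{17}$$

where $(c_i)$ is the difference of the exponent vectors of two distinct monomials of $R$. There are finitely many such integer vectors, and one of them occurs for infinitely many $k$.

If the run has finite order $p$, division of (17) by $\log\mu_k$ gives $\sum_ic_ip^i=0$. This leaves finitely many values of $p$, all algebraic.

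Let $B$ bound the absolute values of the entries of all these vectors, and suppose that the lower limit exceeds $B+1$. Divide (17) by $\log\mu_{k+j}$, where $c_j$ is the last nonzero entry. This gives

$$1\le|c_j|<B\sum_{i\ge1}(B+1)^{-i}=1,$$

a contradiction. In particular, the order cannot be infinite. ∎

Under A2, scale the variables so that the positive components of the optimal pair equal one. The algorithm is invariant under this scaling. Let $z\in\mathbb R^n$ collect the variables that vanish at the optimum. Their complementary variables are $e+\bar Kz$, where $\bar K$ is the skew-symmetric matrix formed from the optimal tableau. In particular, $e^Tz=n\mu$, so $z=O(\mu)$.

**Lemma 4.2.** *Assume A2. At any corrected point with sufficiently small $\mu$,*

$$z=\mu e+O(\mu^2),\qquad \mu'=\frac{1+O(\mu)}{2\beta}\,\mu\,\|\bar Kz\|. \tag{18}$$

*Hence every run has order $2$ if $\bar Ke\ne0$. If $\bar Ke=0$, the central path is a ray and every run satisfies $\mu'=O(\mu^3)$.*

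**Proof.** The corrector equation is

$$(e+\bar K\hat z)\circ z+\hat z\circ\bar K(z-\hat z)=\mu e.$$

Since $z$ and $\hat z$ are $O(\mu)$, this gives the first estimate. It follows that $x\circ s/\mu-e=O(\mu)$.

The predictor direction $d_z$ satisfies

$$(e+\bar Kz)\circ(z+d_z)+z\circ\bar K(z+d_z)=z\circ\bar Kz.$$

Thus $z+d_z=O(\mu\|\bar Kz\|)$, and

$$\delta=d_z\circ\bar Kd_z/\mu=\bar Kz+O(\mu\|\bar Kz\|).$$

If $\bar Kz=0$, the algorithm terminates and $\mu'=0$. Otherwise (2) gives $\theta^2\|\delta\|/(1-\theta)=2\beta+O(\mu)$, which proves (18).

The remaining assertions follow from $\bar Kz=\mu\bar Ke+O(\mu^2)$. When $\bar Ke=0$, the central path is $z=\mu e$. ∎

We can now give the classification.

**Theorem 4.1.** *Fix $0<\beta\le1/4$. Consider all nonterminating runs of the large-step predictor-corrector algorithm, started in $\mathcal N(\beta)$, on linear programs satisfying A0.*

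1. *A number $p$ is the order of some run if and only if it is a real algebraic number with $p\ge2$.*
2. *It is the order of some run on a program satisfying A2 if and only if $p=2$ or it is a real algebraic number with $p\ge3$.*
3. *For each number of variables, only finitely many orders occur. No run has infinite order.*

*In parts 1 and 2, every possible order is attained on a program with rational data.*

**Proof.** Part 3 and the necessity statements follow from Lemmas 2.1, 4.1 and 4.2. Theorem 3.1 supplies all the examples except nondegenerate ones of orders $2$ and $3$.

For order $2$, take $\min\{x_2:x_1+x_2=1,\ x\ge0\}$. Here $\bar Ke\ne0$. By (18), the algorithm started at a central point with small $\mu$ never terminates, and the run has order $2$.

For order $3$, take $\mathrm{LP}(K,\{0\})$ with $m=3$ and $(Kw)_i=w_{i+1}-w_{i-1}$, with indices modulo three. We claim that $w\circ Kw\ne0$ for every nonzero $w\perp e$. If no entry of $w$ vanishes, then $w\circ Kw=0$ would force all entries to be equal. If an entry vanishes, we may assume $w=(0,c,-c)$, and the second entry of $w\circ Kw$ is $-c^2$.

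Also, $w\circ Kw\perp e$, and $K$ is injective on $e^\perp$. By compactness, $\|K(w\circ Kw)\|$ lies between positive multiples of $\|w\|^2$ on $e^\perp$.

Choose a pair $[\mu,\hat w,0]$ on the boundary of $\mathcal N(2\beta)$ with small $\mu$. Then $\|\hat w\|=\alpha+O(\mu)$. By (3.1), the corrected point has

$$w=\mu\,\hat w\circ K\hat w+O(\mu^2).$$

Hence $\|\bar Kz\|=\sqrt2\,\mu\|Kw\|$ lies between positive multiples of $\mu^2$. By (18), $\mu'$ lies between positive multiples of $\mu^3$. The next predictor point is again of the form $[\mu',\hat w',0]$, by symmetry and the uniqueness of the solution $(d_x,d_s)$ of (1). Induction gives a run of order $3$. ∎

**Corollary 4.1.** *A run whose order lies strictly between $2$ and $3$ can occur only on a degenerate program. Every algebraic number in that interval is the order of such a run.*

## 5. Summary and Concluding Remarks

Ye, Güler, Tapia and Zhang showed that degeneracy does not lower the order of the Mizuno–Todd–Ye algorithm below two. We have determined all the orders that its runs can have. Over all dimensions, the only further restriction is that the order be algebraic. Degeneracy enlarges the set of possible orders by exactly the algebraic numbers between two and three.

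The fast runs are exceptional. By Lemma 4.2, every run on a nondegenerate program whose central path is not a ray has order exactly two, so the guarantee of [13] cannot be raised. The starting points in Theorem 3.1 come from a fixed-point theorem. We do not claim that they are rational, or that their orders survive perturbation or rounding.

Our classification concerns runs for which $\log\mu_{k+1}/\log\mu_k$ converges. For other runs we have only bounded its lower limit. We have not treated the closed-form step rule of [13, Corollary 4.1]. Finally, the largest order in dimension $n$ is finite and is unbounded as $n$ grows, but we have not determined its rate of growth.
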